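# Approximate Receding Horizon Control for Average Reward: A Short Proof and a Sharp Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider Markov Decision Processes (MDPs) with countably many states, finitely many actions, and nonnegative bounded rewards $R$, in which any two transition distributions are within total variation distance $\alpha<1$. Chang and Marcus showed that a policy which is greedy for a uniform $\epsilon$-approximation of the optimal $n$-horizon value loses at most $\|R\|\alpha^n/(1-\alpha)+2\epsilon$ in average reward. We first prove this theorem from a single identity, which we maximize over actions and then average over time. The proof needs no stationary distribution, optimality equation, or convergence theorem, and it yields the smaller bound $\alpha^{n+1}\|R\|+2\alpha\epsilon$. We then give an example that attains this bound when $\|R\|$ is replaced by the span of the best one-step reward. We finally apply the identity to the rollout of a single policy.

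**Keywords:** Markov decision process, receding horizon control, average reward, ergodicity coefficient, reward shaping, rollout

## 1 Introduction

We consider the control of an infinite-horizon MDP by one-step lookahead on an approximation of a finite-horizon optimal value. Under an ergodicity assumption, Hernández-Lerma and Lasserre [8] showed that with exact values the loss in average reward decays geometrically in the horizon. Chang and Marcus [3, Theorem 3.1] extended their bound to approximate values, and recovered a result of White [15] in the limit of long horizons. The purpose of this paper is to simplify the proof of the theorem of Chang and Marcus.

The argument in [3] expresses the average reward of the greedy policy through its stationary distribution, and then invokes a convergence theorem for value iteration from [7]. The shortest earlier route that we know avoids stationary distributions by combining three standard results:

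1. the dynamic programming operator contracts the span seminorm (Hübner [9]; see [13, Section 6.6]);
2. the residual of that operator bounds the optimal average reward and that of a greedy policy (Odoni [12] and Hastings [6]; see [13, Section 8.5]);
3. the operator is nonexpansive in the supremum norm, which controls the approximation error.

This route already gives the bound $\alpha^n\|R\|+2\epsilon$.

We replace the three results by one identity, Eq. (4) below. Its maximum over actions gives the geometric decay, and its average over time gives the performance bound. The approximation error is handled by Dobrushin's elementary inequality [4], which the decay requires anyway. No preliminary result about the dynamic programming operator is needed. The argument also gains a factor $\alpha$ in both error terms, and the resulting bound is attained.

The ingredients have clear precedents, and our proof condenses the classical ideas above. Adding a telescoping term to the reward is the device behind the bounds of [6, 12] and behind potential-based reward shaping [11]. The closest work is the "reward balancing" of Mustafin, Pakharev, Olshevsky and Paschalidis [10]. For discounted problems, they view value iteration as a sequence of reward transformations after which a myopic policy is nearly optimal. Our identity is their update rule with discount factor one. Error terms of the same shape as ours are familiar in the discounted case [8, 14], and Alden and Smith [1] showed that a Doeblin coefficient acts like a discount factor in rolling horizon bounds. Our contribution is the double use of the identity, together with the exact worst-case loss under the assumption of [3].

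Section 2 fixes the model, and Section 3 states and proves the theorem. Section 4 treats an extremal example and rollout, and Section 5 closes with some remarks.

## 2 Markov Decision Process

Let $X$ be a countable set of states, let $A$ be a finite set of actions, and put $K=X\times A$. Action $a$ at state $x$ earns $R(x,a)$ and leads to state $y$ with probability $p(y|x,a)$. The function $R$ is nonnegative and bounded. We write $\|f\|=\sup|f|$ and $\mathrm{sp}(f)=\sup f-\inf f$, and $B(X)$ for the bounded real functions on $X$. For $f\in B(X)$, define

$$Pf(x,a)=\sum_{y\in X}p(y|x,a)f(y).$$

When convenient, we regard a function on $X$ as a function on $K$ that ignores the action.

Let $\Pi$ be the set of stationary policies $\pi:X\to A$. With $x_t$ the state and $a_t=\pi(x_t)$ the action at time $t$, the average rewards are

$$J^\pi_\infty(x)=\liminf_{N\to\infty}\frac1N E\left\{\sum_{t=0}^{N-1}R(x_t,a_t)\,\middle|\,x_0=x\right\},\qquad J^*_\infty(x)=\sup_{\pi\in\Pi}J^\pi_\infty(x).$$

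The optimal finite-horizon values are given by $V_0^*=0$ and

$$V^*_{m+1}(x)=\max_{a\in A}\,(R+PV^*_m)(x,a).\tag{1}$$

Our ergodicity assumption is that of [3].

**Assumption 2.1** *For some $\alpha\in(0,1)$, we have $\sum_{y\in X}|p(y|k)-p(y|k')|\le2\alpha$ for all $k,k'\in K$.*

We use it only through Dobrushin's inequality,

$$\mathrm{sp}(Pf)\le\alpha\,\mathrm{sp}(f),\qquad f\in B(X).\tag{2}$$

To verify this, let $c=(\sup f+\inf f)/2$. Then

$$Pf(k)-Pf(k')=\sum_{y\in X}[p(y|k)-p(y|k')]\,[f(y)-c]\le2\alpha\cdot\tfrac12\,\mathrm{sp}(f).$$

## 3 Receding Horizon Control

For $V\in B(X)$, let $\pi^V$ be any stationary policy that is *greedy* for $V$, meaning that $\pi^V(x)$ maximizes $(R+PV)(x,\cdot)$ for every $x$. If $V=V_n^*$, this is the receding $(n+1)$-horizon control. If $V$ only approximates $V^*_n$, it is the approximate receding horizon control of [3].

### 3.1 Analysis of the approximate control

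The inequality between the outer terms of Eq. (3) is Theorem 3.1 of [3].

**Theorem 3.1** *Let Assumption 2.1 hold. Then $J^*_\infty$ and each $J^\pi_\infty$, $\pi\in\Pi$, are independent of the initial state. If $n\ge0$ and $V\in B(X)$ satisfies $\|V-V^*_n\|\le\epsilon$, then*

$$0\le J^*_\infty-J^{\pi^V}_\infty\le\alpha^{n+1}\,\mathrm{sp}(V_1^*)+2\alpha\epsilon\le\frac{\|R\|}{1-\alpha}\cdot\alpha^n+2\epsilon.\tag{3}$$

**Proof:** For $m\ge0$, define two functions on $K$:

$$D_m=P(V^*_{m+1}-V^*_m),\qquad G_m=V^*_{m+1}-R-PV^*_m.$$

By Eq. (1), $\min_aG_m(x,a)=0$ at every state $x$. By the definitions,

$$R+PV^*_{m+1}-V^*_{m+1}=D_m-G_m.\tag{4}$$

*Maximize Eq. (4) over actions.* The left side becomes $V^*_{m+2}(x)-V^*_{m+1}(x)$. The right side becomes a number in $[\inf D_m,\sup D_m]$, because $G_m(x,\cdot)$ is nonnegative and vanishes at some action. Thus Eq. (2) gives $\mathrm{sp}(D_{m+1})\le\alpha\,\mathrm{sp}(D_m)$. Since $D_0=PV_1^*$,

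$$\mathrm{sp}(D_n)\le\alpha^{n+1}\,\mathrm{sp}(V_1^*).$$

*Average Eq. (4) over time, with $m=n$.* Under any policy, the term $PV^*_{n+1}-V^*_{n+1}$ at time $t$ has expectation $EV^*_{n+1}(x_{t+1})-EV^*_{n+1}(x_t)$. These expectations telescope to a bounded sum, so replacing $R$ by $D_n-G_n$ changes no average reward.

Now $G_n\ge0$ everywhere. Moreover, $G_n(y,\pi^V(y))\le2\alpha\epsilon$ for every $y$. Indeed, $\pi^V(y)$ minimizes $G_n+P(V_n^*-V)=V^*_{n+1}-(R+PV)$ over the actions at $y$, and the term added to $G_n$ has span at most $2\alpha\epsilon$ by Eq. (2). Therefore, for all states $x$ and $z$,

$$J^*_\infty(x)-J^{\pi^V}_\infty(z)\le\sup D_n-(\inf D_n-2\alpha\epsilon)\le\alpha^{n+1}\,\mathrm{sp}(V_1^*)+2\alpha\epsilon.\tag{5}$$

Taking $z=x$ gives Eq. (3) at each initial state, since $\pi^V\in\Pi$ and $0\le V_1^*\le\|R\|$.

It remains to see that the initial state is irrelevant. With $V=V_n^*$ and $\epsilon=0$, Eq. (5) gives $J^*_\infty(x)-J^*_\infty(z)\le\alpha^{n+1}\|R\|$ for every $n$, so $J^*_\infty$ is constant. The same conclusion for the MDP whose only action at each $x$ is $\pi(x)$ shows that $J^\pi_\infty$ is constant. ∎

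The proof can be read as follows. Up to a term that telescopes, the reward is a nearly constant function $D_n$ minus a penalty $G_n$. No policy can make the penalty negative, and the approximate receding horizon control keeps it at or below $2\alpha\epsilon$.

We remark that, in the technical report version of [3], the last display of the proof of Theorem 3.1 estimates $J^{\pi^V}_\infty$ from above, whereas the theorem requires an estimate from below. That argument is repaired by using the opposite halves of the same inequalities. The proof above does not depend on it.

## 4 Examples

### 4.1 A control that attains the bound

We now show that the middle bound in Eq. (3) cannot be lowered. The approximation errors below have opposite signs, as in the example of Hansson and Wahlberg [5] for shortest path problems.

**Theorem 4.1** *For every $\alpha\in(0,1)$, $n\ge0$, $\epsilon\ge0$ and $s\ge0$, there are a finite MDP satisfying Assumption 2.1 with $\mathrm{sp}(V_1^*)=s$, a function $V$ with $\|V-V_n^*\|\le\epsilon$, and a greedy policy $\pi^V$ such that*

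$$J^*_\infty-J^{\pi^V}_\infty=\alpha^{n+1}s+2\alpha\epsilon.$$

**Proof:** Let $X=\{0,1,\dots,n+1\}$ and $c=2\alpha\epsilon$. There are two actions.

- *Reset* earns nothing and leads to state $0$.
- *Advance* earns $c+s$ at state $n+1$ and $c$ elsewhere. From $x$ it leads to $\min(x+1,n+1)$ with probability $\alpha$, and to $0$ otherwise.

Every transition distribution puts mass at least $1-\alpha$ on state $0$, so Assumption 2.1 holds. Clearly $\mathrm{sp}(V_1^*)=s$. Induction on $m$ gives $V_m^*(x)=mc$ whenever $x\le n+1-m$, and so $V_n^*(0)=V_n^*(1)=nc$.

Let $V=V_n^*+\epsilon$ at state $0$ and $V=V_n^*-\epsilon$ elsewhere. At state $0$, the value of $R+PV$ is $nc+\epsilon$ for *reset*. For *advance* it is

$$c+(1-\alpha)(nc+\epsilon)+\alpha(nc-\epsilon)=nc+\epsilon.$$

We may therefore let $\pi^V$ reset at $0$, and then $J^{\pi^V}_\infty=0$.

The policy that always advances is in state $n+1$ at time $t\ge n+1$ exactly when its last $n+1$ moves all succeeded, which has probability $\alpha^{n+1}$. Hence $J^*_\infty\ge c+\alpha^{n+1}s$, and Theorem 3.1 gives the reverse inequality. ∎

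### 4.2 Rollout

For a base policy $\pi\in\Pi$, let $V_0^\pi=0$ and $V^\pi_{m+1}(x)=(R+PV_m^\pi)(x,\pi(x))$. For $H\ge1$, an $H$-horizon *rollout* policy $\pi_{ro,H}$ is one that is greedy for $V^\pi_{H-1}$; see [2, 3]. Theorem 4.1 of [3] shows that it falls short of $\pi$ by at most $\|R\|\alpha^{H-1}/(1-\alpha)$. Our identity gives a smaller bound.

**Theorem 4.2** *Let Assumption 2.1 hold. For every $\pi\in\Pi$ and $H\ge1$,*

$$J^{\pi_{ro,H}}_\infty\ge J^\pi_\infty-\alpha^H\|R\|.$$

**Proof:** Put $D=P(V^\pi_H-V^\pi_{H-1})$ and $G=V^\pi_H-R-PV^\pi_{H-1}$, so that $R+PV_H^\pi-V_H^\pi=D-G$. We have $G=0$ at the actions of $\pi$, and hence $G\le0$ at the actions of $\pi_{ro,H}$. Averaging over time as before gives $J^\pi_\infty\le\sup D$ and $J^{\pi_{ro,H}}_\infty\ge\inf D$. Finally,

$$V^\pi_{m+2}(x)-V^\pi_{m+1}(x)=P(V^\pi_{m+1}-V^\pi_m)(x,\pi(x)),$$

so $H$ applications of Eq. (2) give $\mathrm{sp}(D)\le\alpha^H\mathrm{sp}(V_1^\pi)\le\alpha^H\|R\|$. ∎

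## 5 Concluding Remarks

The averaging step in the proof of Theorem 3.1 uses only that, given the past, $x_{t+1}$ has distribution $p(\cdot|x_t,a_t)$. Consequently, Eq. (5) remains valid if $J^*_\infty$ is taken over all randomized history-dependent policies. It also remains valid if the controller uses a new estimate of $V_n^*$ at each decision time, as a simulation-based controller would, provided that every estimate is uniformly within $\epsilon$ of $V_n^*$. We have not revisited the results of [3] on parallel rollout.
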